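# A Markov Boundary Approach to the Pairwise Markov Property for AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An AMP chain graph model can be specified by ordering blocks of variables and attaching one conditional independence to each missing edge. Drton and Perlman showed that, under intersection and composition, this chain-recursive pairwise Markov property is equivalent to the block-recursive Markov property. We give a short proof that uses only the axioms of conditional independence. The main observation is that the Markov boundary of a variable does not change when variables outside that boundary are discarded. Consequently, once the first block-recursive condition holds, the other two are restatements of the two pairwise conditions. One induction over the blocks then finishes the proof. An appendix obtains the equivalence with the global Markov property from the same tools.

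*Key words and phrases.* AMP chain graphs, compositional graphoids, dependence chain, Markov boundary, pairwise Markov property.

## 1. INTRODUCTION

Chain graphs describe systems in which some variables precede others while some stand on an equal footing. Under the AMP interpretation of Andersson et al. (2001), the directed edges of a Gaussian model correspond to regression coefficients, and the undirected edges to partial correlations among the residuals.

Two descriptions of such a model concern us here. The *block-recursive* Markov property constrains each chain component given its parent components. The *chain-recursive pairwise* Markov property starts from an ordered partition of the variables and states one independence per missing edge. Its conditioning sets do not involve the edges, so the independences can be tested when the graph is unknown. This is the basis of the SIN selection procedure for AMP chain graphs in Drton and Perlman (2004). Their Theorem 8 states that the two descriptions agree for every distribution satisfying intersection and composition. We reprove that theorem under the same hypotheses.

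The original proof, which is the only one known to us, rests on three earlier equivalence theorems: for undirected graphs (Lauritzen, 1996, Thm. 3.7), for acyclic directed graphs (Cowell et al., 1999, Thm. 5.14), and for the AMP block-recursive and global properties (Andersson et al., 2001, Thm. 2). Sufficiency is checked condition by condition, and necessity is a separate argument about augmented graphs. The proof below invokes none of these theorems and needs no auxiliary graphs. A single pair of identities, (3.3), serves both directions.

Several related pairwise properties have been studied. Those of Andersson et al. (2001, Thm. 3) and Peña (2016, Thm. 8; 2018, Thm. 6) condition on all nondescendants, so they leave open the passage from preceding blocks to nondescendants. Peña (2014) conditions on parents and neighbors, and Peña (2013, Thm. 3) describes the minimal AMP chain graph for a given chain of blocks. Sadeghi and Wermuth (2016) compare pairwise properties for regression graphs directly from the axioms, in a spirit close to ours. The general pairwise theorem of Lauritzen and Sadeghi (2018) does not cover AMP chain graphs.

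Our tools are known. Markov boundaries go back to Pearl and Paz (1987) and Pearl (1988, Ch. 3), and their behavior under restriction to subsets underlies the neighbourhood lattices of Amini et al. (2022). The final induction is a blockwise form of the usual passage from the well-numbered to the local directed Markov property; compare Lauritzen et al. (1990). The contribution is the reduction of the theorem to these elementary facts, all of which we prove.

Section 2 recalls the axioms and the two Markov properties. Section 3 contains the entire proof, followed by two examples, and Section 4 offers some comments. The global Markov property, which plays no role in Section 3, is treated in the Appendix.

## 2. AMP CHAIN GRAPH MODELS

Let $(Y_v \mid v\in V)$ be a finite family of random variables. For disjoint $A,B,Z\subseteq V$, we write $A\perp\!\!\!\perp B\mid Z$ if $Y_A$ and $Y_B$ are conditionally independent given $Y_Z$. This holds trivially when $A$ or $B$ is empty. Braces around singletons are often omitted.

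**2.1. Conditional independence.** For disjoint $A,B,E,Z\subseteq V$, consider the following rules.

- (CI1) $A\perp\!\!\!\perp B\mid Z \implies B\perp\!\!\!\perp A\mid Z$.
- (CI2) $A\perp\!\!\!\perp B\cup E\mid Z \implies A\perp\!\!\!\perp B\mid Z$.
- (CI3) $A\perp\!\!\!\perp B\cup E\mid Z \implies A\perp\!\!\!\perp B\mid Z\cup E$.
- (CI4) $A\perp\!\!\!\perp B\mid Z$ and $A\perp\!\!\!\perp E\mid Z\cup B \implies A\perp\!\!\!\perp B\cup E\mid Z$.
- (CI5) $A\perp\!\!\!\perp B\mid Z\cup E$ and $A\perp\!\!\!\perp E\mid Z\cup B \implies A\perp\!\!\!\perp B\cup E\mid Z$.
- (CI5\*) $A\perp\!\!\!\perp B\mid Z$ and $A\perp\!\!\!\perp E\mid Z \implies A\perp\!\!\!\perp B\cup E\mid Z$.

Every distribution obeys (CI1)–(CI4), and we use (CI1) without comment. *Intersection* (CI5) and *composition* (CI5\*) are assumptions. Nonsingular normal distributions satisfy both.

**2.2. Chain graphs.** Let $G$ be a chain graph (CG) on $V$ with *dependence chain* $(B_1,\dots,B_q)$. Thus the blocks $B_k$ partition $V$, edges within a block are undirected, and edges between blocks point from the earlier block to the later one. The *cumulatives* are $C_k:=B_1\cup\dots\cup B_k$, with $C_0:=\emptyset$. We write
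$$\mathrm{pa}(v):=\{w\mid w\to v\},\qquad \mathrm{nb}(v):=\{w\mid w-v\},\qquad \mathrm{pa}(\sigma):=\bigcup_{v\in\sigma}\mathrm{pa}(v).$$

The *chain components* are the connected components formed by the undirected edges. They are the vertices of an acyclic directed graph $\mathcal D$, in which $\tau'\to\tau$ when $\tau'$ meets $\mathrm{pa}(\tau)$. Let $\pi(\tau)$ be the union of the parents of $\tau$ in $\mathcal D$. Let $\mathrm{nd}(\tau)$ be the union of the components, other than $\tau$, that are not descendants of $\tau$ in $\mathcal D$. If $\tau\subseteq B_k$, then
$$\pi(\tau)\subseteq C_{k-1}\subseteq C_k\setminus\tau\subseteq \mathrm{nd}(\tau),\qquad \mathrm{pa}(\mathrm{nd}(\tau))\subseteq\mathrm{nd}(\tau). \tag{2.1}$$
The first chain of inclusions holds because arrows lead to later blocks. The last inclusion holds because an arrow leaving $\tau$, or leaving a descendant of $\tau$, ends in a descendant of $\tau$.

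**2.3. The two Markov properties.** The following are Definitions 4 and 5 of Drton and Perlman (2004). The second is due to Andersson et al. (2001).

**Definition 1.** *The AMP chain-recursive pairwise Markov property requires, for every $k$ and every $v\in B_k$, that*

- (P1) $v\perp\!\!\!\perp w\mid C_k\setminus\{v,w\}$ *for all* $w\in B_k\setminus(\mathrm{nb}(v)\cup\{v\})$;
- (P2) $v\perp\!\!\!\perp w\mid C_{k-1}\setminus\{w\}$ *for all* $w\in C_{k-1}\setminus\mathrm{pa}(v)$.

**Definition 2.** *The AMP block-recursive Markov property requires, for every chain component $\tau$ and with $\pi=\pi(\tau)$, that*

- (B1) $\tau\perp\!\!\!\perp \mathrm{nd}(\tau)\setminus\pi\mid\pi$;
- (B2) *given $\pi$, the variables in $\tau$ are globally Markov for the induced undirected graph $G_\tau$; that is, $A\perp\!\!\!\perp B\mid Z\cup\pi$ for all disjoint $A,B,Z\subseteq\tau$ such that $Z$ separates $A$ from $B$ in $G_\tau$;*
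- (B3) $\sigma\perp\!\!\!\perp \pi\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$ *for all* $\sigma\subseteq\tau$.

**2.4. Remarks.** As is standard, no arrow lies within a block. This is not explicit in condition (2.13) of Drton and Perlman (2004), but they use it in their §6 and in their proof of necessity. It is indispensable: for $1\to3\leftarrow2$ with a single block, (P1) would state $1\perp\!\!\!\perp2\mid3$, whereas Definition 2 states $1\perp\!\!\!\perp2$. A block may contain any number of chain components.

## 3. EQUIVALENCE OF THE PAIRWISE AND BLOCK-RECURSIVE MARKOV PROPERTIES

**3.1. Markov boundaries.** For $v\in V$ and $S\subseteq V$, define the *boundary* of $v$ in $S$ by
$$\partial(v,S):=\big\{w\in S\setminus\{v\}\ :\ v\perp\!\!\!\perp w\mid S\setminus\{v,w\}\ \text{ fails}\big\}.$$
Adding $v$ to $S$ has no effect on this set. In this notation, (P1) and (P2) say, respectively, that
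$$\partial(v,C_k)\cap B_k\subseteq\mathrm{nb}(v), \tag{3.1}$$
$$\partial(v,C_{k-1})\subseteq\mathrm{pa}(v), \tag{3.2}$$
for all $k$ and $v\in B_k$.

For a nonsingular normal distribution, $\partial(v,S)$ indexes the nonzero coefficients in the regression of $Y_v$ on $Y_{S\setminus\{v\}}$. Part (c) below then reflects the fact that deleting regressors with zero coefficients leaves the other coefficients unchanged.

**Lemma 3.** *Assume (CI5), and let $A,B,Z\subseteq V$ be disjoint.*

(a) *$A\perp\!\!\!\perp B\mid Z$ iff $\partial(v,A\cup B\cup Z)\cap B=\emptyset$ for all $v\in A$.*

(b) *If (CI5\*) also holds, then $A\perp\!\!\!\perp B\mid Z$ iff $\partial(v,B\cup Z)\subseteq Z$ for all $v\in A$.*

(c) *If $\partial(v,S)\subseteq T\subseteq S$, then $\partial(v,T)=\partial(v,S)$.*

*Proof.* (a) Let $S=A\cup B\cup Z$, and abbreviate $A'\perp\!\!\!\perp B'\mid S\setminus(A'\cup B')$ by $[A',B']$. For disjoint subsets of $S$, (CI3) and (CI5) say that $[A',B'\cup B'']$ holds iff both $[A',B']$ and $[A',B'']$ hold. Splitting first $B$ and then $A$ into singletons, we see that $[A,B]$ holds iff $[v,w]$ holds for all $v\in A$ and $w\in B$. Finally, $[v,w]$ means $w\notin\partial(v,S)$.

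(b) By (CI2) and (CI5\*), $A\perp\!\!\!\perp B\mid Z$ iff $v\perp\!\!\!\perp B\mid Z$ for all $v\in A$. Apply (a) to each of these statements.

(c) Let $w\in T\setminus\{v\}$, and put $R=T\setminus\{v,w\}$ and $E=S\setminus(T\cup\{v\})$. By (a), $v\perp\!\!\!\perp E\mid R\cup\{w\}$. Therefore
$$v\perp\!\!\!\perp w\mid R\iff v\perp\!\!\!\perp \{w\}\cup E\mid R\iff v\perp\!\!\!\perp w\mid R\cup E,$$
where the first equivalence uses (CI4) and (CI2), and the second uses (CI3) and (CI5). Hence $\partial(v,T)=\partial(v,S)\cap T=\partial(v,S)$. $\square$

**3.2. The main result.** We first show that (B1) allows the remaining conditions to be matched one for one.

**Lemma 4.** *Assume (CI5), (CI5\*) and (B1). Then (P1) is equivalent to (B2), and (P2) is equivalent to (B3).*

*Proof.* Let $\tau\subseteq B_k$ be a chain component, $\pi=\pi(\tau)$, and $v\in\tau$. By (B1), (2.1) and (CI2),
$$\tau\perp\!\!\!\perp C_k\setminus(\pi\cup\tau)\mid\pi,\qquad \tau\perp\!\!\!\perp C_{k-1}\setminus\pi\mid\pi .$$
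Parts (a) and (b) of Lemma 3 turn these into $\partial(v,C_k)\subseteq\pi\cup\tau$ and $\partial(v,C_{k-1})\subseteq\pi$. By part (c),
$$\partial(v,C_k)=\partial(v,\pi\cup\tau),\qquad \partial(v,C_{k-1})=\partial(v,\pi). \tag{3.3}$$
Thus (P1) and (P2), in the forms (3.1) and (3.2), become
$$\partial(v,\pi\cup\tau)\cap\tau\subseteq\mathrm{nb}(v), \tag{3.4}$$
$$\partial(v,\pi)\subseteq\mathrm{pa}(v), \tag{3.5}$$
for all $\tau$ and $v\in\tau$.

Now (3.4) is the case of (B2) in which $A$ and $B$ are nonadjacent vertices and $Z$ is the rest of $\tau$. It also implies the general case. Indeed, given a separation, enlarge $A$ to the set of all vertices reachable from $A$ in $G_{\tau\setminus Z}$, and then enlarge $B$ to $\tau\setminus(A\cup Z)$. No edge joins the enlarged sets, so (3.4) and Lemma 3(a) make them independent given $Z\cup\pi$. By (CI2), the same holds for the original sets.

Likewise, Lemma 3(b) shows that (B3) means $\partial(v,\pi)\subseteq\mathrm{pa}(\sigma)$ whenever $v\in\sigma\subseteq\tau$. The strongest of these inclusions is the one for $\sigma=\{v\}$, which is (3.5). $\square$

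**Theorem 5** (Drton and Perlman, 2004, Thm. 8). *Let the distribution satisfy (CI5) and (CI5\*). For any CG and any dependence chain for it, the AMP chain-recursive pairwise Markov property holds iff the AMP block-recursive Markov property holds.*

*Proof of Sufficiency.* Assume (3.1) and (3.2). By Lemma 4, only (B1) has to be shown. Let $\tau\subseteq B_k$ be a chain component, $\pi=\pi(\tau)$, and $N_\ell=\mathrm{nd}(\tau)\cap C_\ell$. We prove by induction that
$$\tau\perp\!\!\!\perp N_\ell\setminus\pi\mid\pi\qquad(k-1\le\ell\le q).$$
The case $\ell=q$ is (B1). Since $N_{k-1}=C_{k-1}$ and $\mathrm{pa}(\tau)\subseteq\pi$, the case $\ell=k-1$ follows from (3.2) and Lemma 3(b). By (CI4), the induction step reduces to
$$\tau\perp\!\!\!\perp N_\ell\setminus N_{\ell-1}\mid N_{\ell-1}\qquad(k\le\ell\le q). \tag{3.6}$$

For $\ell=k$, this reads $\tau\perp\!\!\!\perp B_k\setminus\tau\mid C_{k-1}$. It follows from (3.1) and Lemma 3(a), because $\mathrm{nb}(v)\subseteq\tau$ for $v\in\tau$.

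For $\ell>k$, every $w\in N_\ell\setminus N_{\ell-1}$ satisfies $\partial(w,C_{\ell-1})\subseteq\mathrm{pa}(w)\subseteq N_{\ell-1}$, by (3.2) and (2.1). Hence Lemma 3(b) gives
$$N_\ell\setminus N_{\ell-1}\perp\!\!\!\perp C_{\ell-1}\setminus N_{\ell-1}\mid N_{\ell-1}.$$
As $\tau\subseteq C_{\ell-1}\setminus N_{\ell-1}$, (CI2) yields (3.6). $\square$

*Proof of Necessity.* The block-recursive property includes (B1). Lemma 4 therefore applies and turns (B2) and (B3) into (P1) and (P2). $\square$

**3.3. Example: The role of the two assumptions.** Two standard distributions show that neither hypothesis of Theorem 5 can be omitted.

First, let $Y_1=Y_2=Y_3$ be a fair coin toss. A statement $A\perp\!\!\!\perp B\mid Z$ with $A,B\ne\emptyset$ holds iff $Z\neq\emptyset$, so (CI5\*) is satisfied. For the graph with no edges and a single block, the pairwise property holds but (B1) fails.

Second, let $(Y_1,Y_2,Y_3)$ have probabilities $(2+y_1y_2y_3)/16$ on $\{-1,1\}^3$. These are positive, so (CI5) is satisfied. Take the blocks $\{1\}$ and $\{2,3\}$, with the single edge $2-3$. The pairwise property consists of $1\perp\!\!\!\perp2$ and $1\perp\!\!\!\perp3$, which are true, whereas (B1) requires $1\perp\!\!\!\perp\{2,3\}$, which is false.

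## 4. CONCLUDING REMARKS

The identities (3.3) explain why the dependence chain does not affect the model. The pairwise property constrains two boundaries for each vertex, and under (B1) both can be computed from the vertex's own chain component and its parent components.

Only the six rules of Section 2.1 were used, so Theorem 5 holds for every compositional graphoid, whether or not it comes from a distribution. Lemma 3(a) also contains the companion result for acyclic directed graphs (Drton and Perlman, 2004, Thm. 3). For a well-numbered vertex set, take $A=\{i\}$, $Z=\mathrm{pa}(i)$ and $B=\{1,\dots,i-1\}\setminus\mathrm{pa}(i)$.

## APPENDIX A. THE GLOBAL MARKOV PROPERTY

Drton and Perlman (2004) pass from Theorem 5 to the global Markov property by citing Andersson et al. (2001, Thm. 2). For completeness, we derive this consequence directly from Lemma 3. Nothing here is needed for Theorem 5.

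For $U\subseteq V$, let $W$ consist of $U$ and all vertices with a directed path into $U$, and let $K$ be the union of the chain components meeting $W$. The *extended subgraph* $G[U]$ has vertex set $K$, the arrows of $G$ within $W$, and the undirected edges of $G$ within $K$. The *augmented graph* $G[U]^a$ is obtained by joining the endpoints of all paths $a\to v\leftarrow b$, $a\to v-w$ and $a\to v-w\leftarrow b$ in $G[U]$, and then ignoring directions.

Equivalently, put $F(v)=\{v\}\cup\mathrm{pa}(v)$ for $v\in W$, and $F(v)=\{v\}$ for $v\in K\setminus W$. Two distinct vertices are adjacent in $G[U]^a$ iff they lie together in one of the sets
$$F(v)\quad(v\in K),\qquad F(v)\cup F(w)\quad(v,w\in K,\ v-w). \tag{A.1}$$

**Definition 6.** *The AMP global Markov property requires that $I\perp\!\!\!\perp J\mid Z$ for all disjoint $I,J,Z\subseteq V$ such that $Z$ separates $I$ from $J$ in $G[I\cup J\cup Z]^a$.*

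**Theorem 7.** *Under (CI5) and (CI5\*), the AMP chain-recursive pairwise Markov property holds iff the AMP global Markov property holds.*

*Proof of Sufficiency.* Given a separation, form $W$ and $K$ from $U=I\cup J\cup Z$. Partition $K\setminus Z$ into sets $I^*\supseteq I$ and $J^*\supseteq J$ that are joined by no edge of $G[U]^a$. Then no set in (A.1) meets both $I^*$ and $J^*$. Let $I_k$, $J_k$, $Z_k$ be the intersections of $I^*$, $J^*$, $Z$ with $W\cap C_k$. We show by induction that $I_k\perp\!\!\!\perp J_k\mid Z_k$. The case $k=0$ is trivial, and the case $k=q$ gives the claim by (CI2).

Fix $k\ge1$, and write $I',J',Z'$ for $I_{k-1},J_{k-1},Z_{k-1}$. Divide the vertices $v\in K\cap B_k$ into $L^*$, $R^*$ and $M$, according as $F(v)$ meets $I^*$, meets $J^*$, or lies in $Z$. Put $L=L^*\cap W$ and $R=R^*\cap W$, and note that $M\subseteq Z\subseteq W$.

By (A.1), $\mathrm{nb}(v)\subseteq L^*\cup M$ for $v\in L^*$. So (3.1) and Lemma 3(a) give $L^*\perp\!\!\!\perp B_k\setminus(L^*\cup M)\mid M\cup C_{k-1}$, and therefore
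$$L\perp\!\!\!\perp R\mid M\cup C_{k-1}. \tag{A.2}$$
Moreover, $\mathrm{pa}(L\cup M)\subseteq I'\cup Z'$ and $\mathrm{pa}(R\cup M)\subseteq J'\cup Z'$. By (3.2), Lemma 3(b) and (CI2),
$$L\cup M\perp\!\!\!\perp C_{k-1}\setminus(I'\cup Z')\mid I'\cup Z', \tag{A.3}$$
$$R\cup M\perp\!\!\!\perp I'\mid J'\cup Z'. \tag{A.4}$$

Combine the induction hypothesis with (A.4) by (CI4), and move $M$ into the conditioning set by (CI3). This gives
$$I'\perp\!\!\!\perp J'\cup R\mid Z'\cup M.$$
Next, move $M$ into the conditioning set of (A.3), combine the result with (A.2) by (CI4), and apply (CI2). This gives
$$L\perp\!\!\!\perp J'\cup R\mid I'\cup Z'\cup M.$$
By (CI4), the last two statements yield
$$I'\cup L\perp\!\!\!\perp J'\cup R\mid Z'\cup M.$$
These three sets partition $W\cap C_k$, with $(I'\cup L)\setminus Z=I_k$ and $(J'\cup R)\setminus Z=J_k$. Moving the remaining elements of $Z_k$ into the conditioning set by (CI3) completes the induction. $\square$

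*Proof of Necessity.* We check that (P1) and (P2) are separations, as do Drton and Perlman (2004).

For (P1), take $U=C_k$, so that $W=K=C_k$. A vertex $v\in B_k$ belongs to $F(x)$ only for $x=v$. By (A.1), nonadjacent $v,w\in B_k$ thus remain nonadjacent in $G[U]^a$, and $C_k\setminus\{v,w\}$ separates them.

For (P2), let $v$ lie in the chain component $\tau\subseteq B_k$, and let $w\in C_{k-1}\setminus\mathrm{pa}(v)$. Take $U=C_{k-1}\cup\{v\}$, so that $W=U$ and $K=C_{k-1}\cup\tau$. Any set in (A.1) that meets $\tau$ lies in $\tau\cup\mathrm{pa}(v)$ and so omits $w$. All neighbors of $w$ in $G[U]^a$ therefore lie in $C_{k-1}\setminus\{w\}$, and this set separates $w$ from $v$. $\square$
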